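\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\re}{\mathrm e}
\newcommand{\rd}{\mathrm d}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{When can the noise be separated from L\'evy information?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The current value of a L\'evy information process contains everything that its history says about the message. We ask whether the rest of the history can be split off as pure noise, in real time and without loss, by a procedure that is local in time and uses neither the message nor its distribution. Such procedures are known for Brownian and gamma information. We consider noise types with regular densities, a class that includes all those satisfying the Hartman--Wintner condition, together with the gamma and variance gamma types. In this class, separation is possible if and only if the L\'evy measure has no atoms and has total mass zero or infinity. The noise is then given by an explicit formula, and is a copy of the fiducial process independent of the message. If, on each half-line, the L\'evy measure either vanishes or is infinite with a density without gaps, and the message lies in the interior of its admissible range, then the whole information process is a function of the message and the extracted noise. Both conclusions hold for variance gamma, inverse Gaussian and normal inverse Gaussian information. Compound Poisson noise can never be separated.
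\end{abstract}

\section{Introduction}

A familiar calculation in the theory of errors shows what it means to separate signal from noise. An observer makes a series of measurements of an unknown quantity $X$, with independent Gaussian errors, and keeps the running mean together with the difference between each new measurement and the mean of the earlier ones. Suitably scaled, these differences form a new sequence of independent Gaussian errors. They are computed without knowledge of $X$, and they say nothing about $X$. Nothing has been lost, since the measurements can be rebuilt from the differences and the current mean. In the long run the mean becomes $X$, and the record resolves into a message and an independent noise.

The continuous-time version of this calculation is due to Jeulin \& Yor (1990). If $\xi_t=Xt+B_t$, where $\{B_t\}$ is a Brownian motion independent of $X$, then
\begin{equation}
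N_t=\xi_t-\int_0^t s^{-1}\xi_s\,\rd s \label{JY}
\end{equation}
is a Brownian motion that does not involve $X$. Its history up to $t$ is independent of $\xi_t$, and together with $\xi_t$ determines the history of $\{\xi_t\}$. \'Emery \& Yor (2004) found the analogue for the gamma process, in which the noise is made from the relative sizes of the jumps. Both results rest on a symmetry: the message acts by adding a drift in the first case and by changing the scale in the second. The bridges and time reversals of more general L\'evy processes have been studied extensively (see, e.g., Jacod \& Protter 1988, Mansuy \& Yor 2005, Chaumont \& Uribe Bravo 2011, Hoyle \textit{et al}.\ 2011), but we know of no corresponding result in the absence of such a symmetry.

Brody, Hughston \& Yang (2013) placed the Brownian and gamma models in a general theory of L\'evy information. The message is a random Esscher parameter applied to a ``fiducial'' L\'evy process, which specifies the noise type. They stress that signal and noise are then intertwined, and they do not assume that the information is a function of the two. Their explicit representations use auxiliary processes that are scaled or time-changed by the unknown message, and their innovations process is computed from the prior. Our aim is to decide for which noise types the receiver can nevertheless take signal and noise apart.

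The results can be summarised as follows. We call a noise type \emph{separable} if the observations over each interval $[s,t]$ split into the final value $\xi_t$ and a part whose law does not depend on the message, in a way that is consistent when intervals are joined (Definition~\ref{def:sep}). We work mainly with \emph{regular} noise types (Definition~\ref{def:reg}). These include every type with a Gaussian component and every infinite-activity example of Brody \textit{et al}.\ (2013).

\begin{enumerate}
\item A regular noise type is separable if and only if its L\'evy measure $\nu$ has no atoms and $\nu(\RR)\in\{0,\infty\}$. No compound Poisson noise type is separable.
\item In the regular separable case the noise can be taken to be a copy $\{N_t\}$ of the fiducial process, independent of the message $X$. For a subordinator with densities $f_t$, each jump $\Delta\xi_t$ is replaced by the jump $\Delta N_t$ determined by
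\begin{equation}
\nu\big((\Delta N_t,\infty)\big)=\int_{\Delta\xi_t}^\infty\frac{f_t(\xi_t-z)}{f_t(\xi_t)}\,\nu(\rd z). \label{rule}
\end{equation}
\item If, in addition, $\nu$ is \emph{gapless} (Definition~\ref{def:gap}) and $X$ lies in the interior of the admissible interval, then $\xi_t=\Phi_t(X,N)$ for a functional $\Phi_t$ that depends only on the noise type.
\end{enumerate}

The construction starts from the fact that the dynamics of an information process, read backwards in time, do not involve the message. We turn the backward jumps into a Poisson measure by a quantile transformation, a classical device (see El Karoui \& Lepeltier 1977); rule (\ref{rule}) is a state-dependent form of the change of jump sizes used by \'Emery and Yor. A driving noise need not determine the process that it drives (Tsirelson 1975), so we must show that nothing is lost, either among the small jumps or at time infinity. For this we compare two paths having the same noise, in the manner of Yamada \& Watanabe (1971). At a large time $T$ two such paths are at most of order $\sqrt T$ apart, and we show that the backward dynamics contract this distance by a factor of order $T^{-3/4}$ or better.

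In Section~\ref{sec:2} we give the definitions, and in Propositions~\ref{p:reg}--\ref{p:llt} we collect the facts needed about densities and time reversal. In Section~\ref{sec:3} we construct the noise and establish its properties in Propositions~\ref{p:lip}--\ref{p:sep}. Proposition~\ref{p:syn} recovers the information from the message and the noise, and Proposition~\ref{p:iff} gives the classification. Section~\ref{sec:4} treats examples.

\section{Separable noise}\label{sec:2}

We use Sato (1999) for L\'evy processes and Jacod \& Shiryaev (2003) for random measures. Let $\{\xi_t\}_{t\ge0}$ be the coordinate process on the space of real c\`adl\`ag paths. Under $\PP_0$ it is a non-deterministic L\'evy process, the fiducial process, with exponent
\[
\psi(\alpha)=t^{-1}\ln\EE_0[\re^{\alpha\xi_t}]
=p\alpha+\tfrac12q\alpha^2+\int\big(\re^{\alpha z}-1-\alpha h(z)\big)\,\nu(\rd z),
\]
where $h(z)=\max(-1,\min(z,1))$. We assume throughout that the interval $A=\{x\in\RR:\psi(x)<\infty\}$ has nonempty interior $A^\circ$. Write $\cF_{s,t}=\sigma(\xi_u:s\le u\le t)$. For $x\in A$ the Esscher transform $\PP_x$ is defined by
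\begin{equation}
\frac{\rd\PP_x}{\rd\PP_0}\Big|_{\cF_{0,t}}=\exp\big(x\xi_t-\psi(x)t\big). \label{Esscher}
\end{equation}
A L\'evy information process is obtained by drawing a message $X$ from a prior on $A$ and then drawing the path from $\PP_X$. We write $\PP$ for the joint law. All $\sigma$-algebras are compared up to null sets. For events in $\cF_{0,t}$ these do not depend on the prior.

\begin{definition}\label{def:sep}
A separation is a family of $\sigma$-algebras $\cN_{s,t}$, $0\le s<t<\infty$, such that
\begin{enumerate}
\item[\rm(i)] $\cN_{r,s}\vee\cN_{s,t}=\cN_{r,t}$ for $r<s<t$;
\item[\rm(ii)] $\cN_{s,t}\vee\sigma(\xi_t)=\cF_{s,t}$;
\item[\rm(iii)] the measures $\PP_x$, $x\in A$, agree on $\cN_{s,t}$.
\end{enumerate}
A noise type is separable if it admits a separation.
\end{definition}

Thus the noise belonging to an interval is computed from the observations made in that interval, and it makes up what the final observation leaves out. We do not require it to be generated by a L\'evy process.

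If $E\in\cN_{0,t}$, then (iii) gives $\EE_0[1_E\re^{x\xi_t}]=\PP_0(E)\,\EE_0[\re^{x\xi_t}]$ for $x\in A$. By uniqueness of Laplace transforms, $\cN_{0,t}$ is independent of $\xi_t$ under $\PP_0$, and hence under every $\PP_x$. This is the argument of Basu (1955). In particular, $\xi_t$ can never be a function of the message and the noise extracted up to time $t$. Any such representation must use later noise.

Put $\lambda(u)=\frac12qu^2+\int(1-\cos uz)\,\nu(\rd z)$. Primes on functions of $(t,y)$ denote derivatives in $y$.

\begin{definition}\label{def:reg}
A noise type is regular if the following hold.
\begin{enumerate}
\item[\rm(R1)] We have $\liminf_{|u|\to\infty}\lambda(u)/\ln|u|>0$, and $\xi_t$ has a $\PP_0$-density $f_t$ for each $t>0$. We take $f$ jointly measurable, and continuous in $y$ whenever such a version exists.
\item[\rm(R2)] There is an open set $U\subset(0,\infty)\times\RR$ on which $f$ is positive and $f,f',f''$ are jointly continuous, and almost surely $(t,\xi_t)$ and $(t,\xi_{t-})$ lie in $U$ for all $t>0$.
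\item[\rm(R3)] For each compact rectangle $K\subset U$ and all small $\epsilon>0$, the two functions $\int_{\pm z>\epsilon}f_t(y-z)\,\nu(\rd z)$ are bounded and Lipschitz in $y$, uniformly on $K$.
\end{enumerate}
\end{definition}

We shall often fix $T>0$ and reverse time. The word ``backward'' refers to the process $u\mapsto\xi_{(T-u)-}$, $0\le u<T$, and its augmented right-continuous filtration. At a jump time $t$ the backward process moves from $\xi_t$ to $\xi_t-\Delta\xi_t$. Under $\PP_0$ the process $Z_u=\xi_T-\xi_{(T-u)-}$ has the fiducial law, and its history up to $u$ is independent of $\xi_{(T-u)-}$. Hence, if the densities exist, the conditional law of this history given $\xi_T=y$ has density
\begin{equation}
L_u=f_{T-u}(y-Z_u)/f_T(y) \label{L}
\end{equation}
with respect to the fiducial law.

\begin{proposition}\label{p:reg}
A noise type is regular if it satisfies the condition $\lambda(u)/\ln|u|\to\infty$ of Hartman \& Wintner (1942). The gamma and variance gamma types are also regular.
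\end{proposition}

\begin{proof}
In the first case Fourier inversion shows that $f$ and its $y$-derivatives are jointly continuous, and bounded when $t$ is bounded away from zero. This gives (R1) and (R3) with $U=\{f>0\}$. The density process (\ref{L}) is c\`adl\`ag, and under the conditional law neither it nor its left limits vanish (Jacod \& Shiryaev 2003, III.3.5). This gives (R2).

In the other two cases $\lambda(u)$ is asymptotic to a positive multiple of $\ln|u|$. Take $U=\{y>0\}$ and $U=\{y\ne0\}$ respectively. The densities, recalled in Section~\ref{sec:4}, are smooth and positive there. The gamma process is strictly increasing. The variance gamma process has bounded variation, infinite activity and no drift, so points are polar (Sato 1999, \S43), and by quasi-left-continuity its left limits also avoid zero. Finally, if $n$ is the L\'evy density, then $\int_\epsilon^\infty f_t(y-z)n(z)\,\rd z$ is bounded and has $y$-derivative
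\[
n(\epsilon)f_t(y-\epsilon)+\int_\epsilon^\infty f_t(y-z)n'(z)\,\rd z .
\]
This is bounded on $K$ if $\epsilon<\min_K|y|$. Negative jumps are treated in the same way.
\end{proof}

The Hartman--Wintner condition holds if $q>0$. It also holds if, on one side of the origin, $\nu$ has a density of at least $c|z|^{-1-\alpha}$ for small $|z|$, where $c,\alpha>0$.

Wherever $0<f_t(y)<\infty$ we set
\[
\rho_t(y,z)=\frac{f_t(y-z)}{f_t(y)},\qquad
\kappa_t(y,\rd z)=\rho_t(y,z)\,\nu(\rd z),
\]
and we write $\ell_t=f_t'/f_t$. If $q>0$, let $\sqrt q\,B_t$ be the Gaussian term in the L\'evy--It\^o decomposition of $\xi_t$ under $\PP_0$, and put
\begin{equation}
\beta_t-\beta_s=B_t-B_s+\sqrt q\int_s^t\ell_u(\xi_u)\,\rd u\qquad(0<s<t). \label{beta}
\end{equation}
This increment is $\cF_{s,t}$-measurable. If $q=0$, put $B=\beta=0$. The following description of the backward dynamics is of a standard kind, and we include the proof because $f$ may be unbounded.

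\begin{proposition}\label{p:back}
For a regular noise type, under $\PP_0$, the point process $\{(t,\Delta\xi_t):\Delta\xi_t\neq0\}$ has backward compensator $\rd t\,\kappa_t(\xi_t,\rd z)$. If $q>0$, then $u\mapsto\beta_T-\beta_{T-u}$ is a Brownian motion in the backward filtration.
\end{proposition}

\begin{proof}
A nonnegative backward predictable integrand has the form $F(t,z,\xi_{t+\cdot})$. By (R2) we may suppose that it vanishes unless $(t,\xi_t)\in U$. The Mecke formula (Last \& Penrose 2017, Theorem 4.1) gives
\[
\EE_0\sum_{t:\,\Delta\xi_t\ne0}F(t,\Delta\xi_t,\xi_{t+\cdot})
=\int\rd t\int\nu(\rd z)\int\rd y\,f_t(y-z)\,\EE_0[F(t,z,y+\xi_\cdot)].
\]
The right side equals $\EE_0\int\rd t\int F(t,z,\xi_{t+\cdot})\,\kappa_t(\xi_t,\rd z)$, which proves the first assertion. If $q>0$, then $f$ is smooth and positive. By It\^o's formula the continuous martingale part of (\ref{L}) has differential $-\sqrt q\,L_{u-}\,\ell_{T-u}(y-Z_{u-})\,\rd(B_T-B_{T-u})$. The second assertion follows from Girsanov's theorem.
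\end{proof}

We also need the behaviour of the backward rates at large times. For a nondegenerate compact interval $J\subset A^\circ$, write $I_t=\{t\psi'(\theta):\theta\in J\}$ and $e_J(z)=\max_{\theta\in J}\re^{\theta z}$. Note that $\int z^2e_J(z)\,\nu(\rd z)<\infty$. The letter $C$ denotes constants that may change from line to line.

\begin{proposition}\label{p:llt}
Let the noise type be regular. For large $t$ the density $f_t$ is twice continuously differentiable on $\RR$ and positive on $I_t$. For $y=t\psi'(\theta)\in I_t$ and all $z$,
\begin{equation}
\rho_t(y,z)\le C\re^{\theta z},\qquad |\rho_t'(y,z)|\le Ct^{-1}|z|\,\re^{\theta z}. \label{bounds}
\end{equation}
As $t\to\infty$, uniformly for $\theta\in J$ and for $z\ne0$ in bounded sets,
\begin{equation}
\rho_t(y,z)\sim\re^{\theta z},\qquad
\rho_t'(y,z)\sim\frac{z\,\re^{\theta z}}{t\psi''(\theta)},\qquad
\ell_t'(y)\sim-\frac1{t\psi''(\theta)}. \label{asymp}
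\end{equation}
\end{proposition}

\begin{proof}
Let $\lambda_*$ be defined like $\lambda$, with $\nu$ restricted to $[-1,1]$. By (R1), either $q>0$ or $\nu$ is infinite. Thus $\lambda_*$ is positive away from zero and at least quadratic near zero. It is at least logarithmic at infinity, again by (R1). Hence $\lambda_*(u)\ge c\ln(1+u^2)$ for some $c>0$.

Put $\sigma^2=t\psi''(\theta)$. Since $\re^{\theta z}$ is bounded below on $J\times[-1,1]$, the $\PP_\theta$-characteristic function of $(\xi_t-t\psi'(\theta))/\sigma$ is bounded in modulus by $(1+u^2/(Ct))^{-ct}$, with a new $c>0$. This bound decreases in $t$, and for large $t$ it is integrable against $1+u^2$. By Taylor's formula the characteristic function tends to $\re^{-u^2/2}$, uniformly in $\theta\in J$. It follows by Fourier inversion that the corresponding density $\varphi=\varphi_{t,\theta}$ and its first two derivatives converge to those of the standard normal density, uniformly on $\RR$ and in $\theta$.

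By (\ref{Esscher}) we have $f_t(y)=\re^{t\psi(\theta)-\theta y}\sigma^{-1}\varphi((y-t\psi'(\theta))/\sigma)$ for all $y$. Differentiating with $\theta$ fixed and then setting $y=t\psi'(\theta)$, we find
\[
\rho_t=\re^{\theta z}\frac{\varphi(-z/\sigma)}{\varphi(0)},\qquad
\rho_t'=\frac{\re^{\theta z}}{\sigma}\,k(z/\sigma),\qquad
\ell_t'=\frac{(\ln\varphi)''(0)}{\sigma^2},
\]
where $k(v)=[\varphi'(-v)\varphi(0)-\varphi(-v)\varphi'(0)]/\varphi(0)^2$. Now $k(0)=0$, the derivative $k'$ is uniformly bounded, and $k'(v)\to1$ as $t\to\infty$ and $v\to0$. All the assertions follow.
\end{proof}

\section{Properties of separable noise}\label{sec:3}

We begin with the construction. Until Proposition~\ref{p:iff} we assume that the noise type is regular and that
\begin{equation}
\nu\text{ has no atoms,}\qquad \nu(\RR)\in\{0,\infty\}. \label{cond}
\end{equation}
If $\nu=0$, everything concerning jumps is to be omitted. Otherwise, changing the sign of $\xi$ if necessary, we suppose that $\nu((0,\infty))=\infty$.

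For $(t,y)\in U$ the measure $\kappa=\kappa_t(y,\cdot)$ has no atoms. By (R3) it is finite away from the origin. Since $\rho_t(y,z)\to1$ as $z\to0$, it is infinite on the same half-lines as $\nu$. We assign to each jump $z$ a \emph{mark} $G_t(y,z)$. If $\nu((-\infty,0))=\infty$, we set $W=\RR\setminus\{0\}$ and
\[
G_t(y,z)=\begin{cases}\kappa((z,\infty)),&z>0,\\-\kappa((-\infty,z)),&z<0.\end{cases}
\]
If $\nu((-\infty,0))<\infty$, we set $W=(0,\infty)$ and
\[
G_t(y,z)=\begin{cases}\kappa((-\infty,0))+\kappa((z,\infty)),&z>0,\\ \kappa((-\infty,z)),&z<0.\end{cases}
\]
In either case $G_t(y,\cdot)$ is continuous and monotone on each half-line, and carries $\kappa$ to Lebesgue measure on $W$. Let $H_t(y,\cdot)$ be its generalised inverse, taken on each half-line. The two maps are inverse to each other almost everywhere. Define $G^0$ and $H^0$ in the same way with $\nu$ in place of $\kappa$.

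\begin{proposition}\label{p:lip}
Let the noise type be regular and satisfy {\rm(\ref{cond})}. For each compact rectangle $K\subset U$ there are constants $M,C$ such that, for $(t,y),(t,y^*)\in K$,
\[
\int_{|w|>M}|H_t(y,w)-H_t(y^*,w)|\,\rd w\le C|y-y^*|,\qquad
\int_{|w|>M}|H_t(y,w)-H^0(w)|\,\rd w\le C.
\]
Moreover, $\int|h(z)|\,|\rho_t(y,z)-1|\,\nu(\rd z)$ is bounded on $K$.
\end{proposition}

\begin{proof}
Choose $\epsilon$ so that (R3) applies and the horizontal $\epsilon$-enlargement of $K$ lies in $U$. By (R2) we have $|\rho_t-1|+|\rho_t'|\le C|z|$ on $K$ for $|z|\le\epsilon$. Together with (R3), this proves the last assertion and shows that $G_t(y,\epsilon)$ is bounded and Lipschitz in $y$. Hence, for $0<z\le\epsilon$,
\[
|G_t(y,z)-G_t(y^*,z)|\le C|y-y^*|\Big(1+\int_z^\epsilon v\,\nu(\rd v)\Big).
\]
The bracket is integrable over $0<z\le\epsilon$, since $\int_0^\epsilon v^2\nu(\rd v)<\infty$. Let $M$ exceed $G^0(\epsilon)$ and $\sup_KG_t(y,\epsilon)$. For $w>M$ we have $0<H_t(y,w)\le\epsilon$, and for $z>0$ we have $H_t(y,w)>z$ exactly when $w<G_t(y,z)$. Therefore
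\[
\int_M^\infty|H_t(y,w)-H_t(y^*,w)|\,\rd w\le\int_0^\epsilon|G_t(y,z)-G_t(y^*,z)|\,\rd z\le C|y-y^*|.
\]
The comparison with $H^0$ uses the bound on $\rho_t-1$ in place of that on $\rho_t'$. Negative marks, if there are any, are treated in the same way.
\end{proof}

Let $\Pi$ be the point process of the pairs $(t,G_t(\xi_t,\Delta\xi_t))$, taken over the jump times. We write $w_t$ for the mark at time $t$. By Proposition~\ref{p:back}, the backward compensator of $\Pi$ is $\rd t\,\rd w$, and almost surely
\begin{equation}
\Delta\xi_t=H_t(\xi_t,w_t)\quad\text{at every jump time.} \label{decode}
\end{equation}
A point process with this compensator is Poisson. It is independent of any Brownian motion in the same filtration, and the pair has increments independent of the past of that filtration (Ikeda \& Watanabe 1989, Theorem II.6.3). In particular (\ref{beta}) converges as $s\to0$, and we may set $\beta_0=0$. Neither $\Pi$ nor $\beta$ depends on the horizon $T$. We define the \emph{extracted noise} by the L\'evy--It\^o formula
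\begin{equation}
N_t=pt+\sqrt q\,\beta_t+\int_0^t\!\!\int_W h(H^0)\,(\Pi-\rd u\,\rd w)+\int_0^t\!\!\int_W\big(H^0-h(H^0)\big)\,\Pi. \label{N}
\end{equation}
Let $\cN_{s,t}$ be generated by the increments of $N$ over $[s,t]$. Equivalently, it is generated by the points of $\Pi$ and the increments of $\beta$ in that interval. Thus $\cN_{s,t}\subset\cF_{s,t}$.

\begin{proposition}\label{p:noise}
Let the noise type be regular and satisfy {\rm(\ref{cond})}. For every prior, $\{N_t\}$ has the fiducial law under $\PP$, and $\cN_{0,t}$ is independent of the pair $(X,\{\xi_u\}_{u\ge t})$. For $0<s<t$,
\begin{equation}
\xi_t-\xi_s=N_t-N_s+\sum_{s<u\le t}\big(H_u(\xi_u,w_u)-H^0(w_u)\big)-q\int_s^t\ell_u(\xi_u)\,\rd u, \label{decomp}
\end{equation}
and the sum converges absolutely.
\end{proposition}

\begin{proof}
Under $\PP_0$ the process $N$ is fiducial by construction, and $\cN_{0,t}$ is independent of $\cF_{t,T}$ for every $T>t$. The density (\ref{Esscher}) at time $T$ is $\cF_{t,T}$-measurable. Hence $\PP_x(E\cap F)=\PP_0(E)\,\PP_x(F)$ for $E\in\cN_{0,t}$ and $F\in\cF_{t,T}$. This proves the first assertion.

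It suffices to prove (\ref{decomp}) under $\PP_0$, working in the backward filtration. The closure of the graph of $\xi$ over $[s,t]$ is a compact subset of $U$. By Proposition~\ref{p:lip}, both $\int|h(H)-h(H^0)|\,\rd w$ and $\int|h|\,|\rho-1|\,\rd\nu$ are therefore bounded along the path, where $H$ and $\rho$ are evaluated at $(u,\xi_u)$. The first bound gives the absolute convergence, since only finitely many jumps of $\xi$ or $N$ exceed one in size. The second allows us to compensate the jumps of $\xi$ by $\kappa$ instead of $\nu$. Using (\ref{decode}), we obtain
\begin{align*}
\xi_t-\xi_s={}&p(t-s)+\sqrt q\,(B_t-B_s)+\int_s^t\!\!\int h\,(\rho-1)\,\rd\nu\,\rd u\\
&+\int_s^t\!\!\int_W h(H)\,(\Pi-\rd u\,\rd w)+\int_s^t\!\!\int_W\big(H-h(H)\big)\,\Pi,
\end{align*}
where the compensated integral is a backward one. Subtract (\ref{N}) and use (\ref{beta}). The result is (\ref{decomp}), provided that
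\begin{equation}
\int_W\big(h(H)-h(H^0)\big)\,\rd w=\int h\,(\rho-1)\,\rd\nu. \label{fubini}
\end{equation}
To see this, write $h(H)^+-h(H^0)^+=\int_0^1(1\{H>z\}-1\{H^0>z\})\,\rd z$. By Fubini's theorem its integral over $W$ is $\int_0^1(\kappa-\nu)((z,\infty))\,\rd z=\int h^+(\rho-1)\,\rd\nu$. Negative parts are treated likewise.
\end{proof}

Away from time zero, then, the information differs from a pure noise of the same type by a process of finite variation. We next show that the extraction loses only the current value.

\begin{proposition}\label{p:sep}
If the noise type is regular and satisfies {\rm(\ref{cond})}, then the $\sigma$-algebras $\cN_{s,t}$ generated by the increments of $N$ form a separation.
\end{proposition}

\begin{proof}
It remains to show that $\cF_{s,T}\subset\cN_{s,T}\vee\sigma(\xi_T)$. Let $\xi$ and $\xi^*$ be two paths on $[0,T]$ with law $\PP_0$, conditionally independent and identically distributed given $\mathcal K=\cN_{0,T}\vee\sigma(\xi_T)$. They have the same noise and the same final value.

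Since $\cN_{0,t}$ is independent of $\cF_{t,T}$, every bounded $\cF_{t,T}$-measurable $F$ satisfies
\begin{equation}
\EE_0[F\,|\,\mathcal K]=\EE_0[F\,|\,\cN_{t,T}\vee\sigma(\xi_T)]. \label{immersion}
\end{equation}
Multiplying two such identities, we see that $\cN_{0,t}$ is independent of the pair of paths on $[t,T]$. Hence $\Pi$ has compensator $\rd t\,\rd w$ in their joint backward filtration. By (\ref{decomp}), the difference $D=\xi-\xi^*$ satisfies
\begin{equation}
D_s=D_t-\sum_{s<u\le t}\big(H_u(\xi_u,w_u)-H_u(\xi^*_u,w_u)\big)+q\int_s^t\big(\ell_u(\xi_u)-\ell_u(\xi_u^*)\big)\,\rd u. \label{D}
\end{equation}

Write $Y_u=\xi_{(T-u)-}$ and $Y_u^*=\xi^*_{(T-u)-}$, and let $\tau=\inf\{u:Y_u\ne Y_u^*\}$. Suppose that $\tau<T$ with positive probability. The paths agree before $\tau$, so by (\ref{decode}) they agree at $\tau$. By (R2) there is a compact rectangle $K\subset U$ such that the event $E$ that $(T-\tau,Y_\tau)$ lies in its interior has positive probability. Take $M$ from Proposition~\ref{p:lip}. Let $\tau_1$ be the first backward time after $\tau$ at which one of the paths leaves $K$ or a mark with $|w|\le M$ occurs. Then $\tau_1>\tau$ on $E$. The function
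\[
g(u)=\EE\big[\,|Y_u-Y_u^*|\,;\,E,\ \tau\le u<\tau_1\big]
\]
is bounded. By (\ref{D}), Proposition~\ref{p:lip} and the Lipschitz continuity of $\ell$ on $K$, it satisfies $g(u)\le C\int_0^ug(v)\,\rd v$. Thus $g=0$, and by right-continuity $Y=Y^*$ on $[\tau,\tau_1)$ on the event $E$. This contradicts the definition of $\tau$.

We conclude that $\xi=\xi^*$, so the path is $\mathcal K$-measurable. The required inclusion now follows from (\ref{immersion}) with $t=s$.
\end{proof}

Two consequences are worth recording, under the same assumptions. First, given $\xi_T=y$, the reversed process $Z$ is a L\'evy bridge from $0$ to $y$. Hence, for $f_T$-almost every $y$, \emph{the natural filtration of this bridge on $[0,T)$ is generated by a copy of the unconditioned L\'evy process}. Second, since $N$ is fiducial the extraction can be repeated. The values at time $t$ of the successive noises are independent of one another and of $(X,\xi_t)$, and each has density $f_t$.

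We turn to the infinite horizon. The ratio $\xi_T/T$ tends to $\psi'(X)$, so one may hope to replace $\xi_T$ by $X$ in the identity $\cF_{0,T}=\cN_{0,T}\vee\sigma(\xi_T)$. However, the message locates $\xi_T$ only to within order $\sqrt T$. We have to show that the backward dynamics forget an error of this size.

\begin{definition}\label{def:gap}
A L\'evy measure is gapless if its restriction to each half-line is either zero, or else is infinite and equivalent to Lebesgue measure on an interval with an endpoint at the origin.
\end{definition}

A gapless measure satisfies (\ref{cond}). The L\'evy measure of any self-decomposable law is gapless, since it has a density $k(z)/|z|$ with $k$ decreasing away from the origin.

\begin{proposition}\label{p:syn}
Let the noise type be regular, with a gapless L\'evy measure. There are measurable functionals $\Phi_t$, depending only on the noise type, such that for every message with values in $A^\circ$ and every $t>0$,
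\[
\xi_t=\Phi_t(X,N)\quad\text{almost surely.}
\]
Thus the information process generates the same $\sigma$-algebra as the independent pair $(X,N)$.
\end{proposition}

\begin{proof}
Fix $x\in A^\circ$ and a compact interval $J\subset A^\circ$ with $x$ in its interior. Let $\xi,\xi^*$ have law $\PP_x$ and be conditionally independent and identically distributed given the whole of $N$. By Proposition~\ref{p:noise}, the argument following (\ref{immersion}) applies with $T=\infty$ and $\sigma(\xi_T)$ omitted. So, from any finite horizon, $\Pi$ has compensator $\rd t\,\rd w$ in the joint backward filtration, and (\ref{D}) holds.

Let $t$ be large, and suppose that the paths are at points $y>y^*$ of $I_t$. Put $d=y-y^*$ and $\delta(w)=H_t(y,w)-H_t(y^*,w)$. By Proposition~\ref{p:llt} the maps $G_t$ and $H_t$ are defined throughout $I_t$, and for $z>0$ we have
\begin{equation}
|G_t'(y,z)|\le Ct^{-1}\Gamma(z),\qquad\text{where}\quad \Gamma(z)=\int_z^\infty v\,e_J(v)\,\nu(\rd v). \label{Gprime}
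\end{equation}
The function $\Gamma$ is integrable on $(0,\infty)$. A similar bound holds for $z<0$, so $\int|\delta|\,\rd w\le Cd/t$. Since $|d-\delta|-d=-\delta+2(\delta-d)^+$, the backward drift of $|D|$ is
\begin{equation}
-\Big[\int_W\delta\,\rd w-q\big(\ell_t(y)-\ell_t(y^*)\big)\Big]+2\int_W(\delta-d)^+\,\rd w. \label{drift}
\end{equation}
The last term comes from jumps in which the paths cross. All the estimates that follow are uniform in $y,y^*\in I_t$.

As in (\ref{fubini}), we have $\int\delta\,\rd w=\int z\,(\rho_t(y,z)-\rho_t(y^*,z))\,\nu(\rd z)$. The square bracket in (\ref{drift}) therefore equals
\begin{equation}
\int_{y^*}^y\Big(\int z\,\rho_t'(v,z)\,\nu(\rd z)-q\,\ell_t'(v)\Big)\rd v=(1+o(1))\,\frac dt, \label{contract}
\end{equation}
by (\ref{bounds}), (\ref{asymp}) and the identity $\psi''(\theta)=q+\int z^2\re^{\theta z}\nu(\rd z)$.

For the crossing term, let $n$ be the density of $\nu$. Fubini's theorem, followed by differentiation of $v\mapsto G_t(y^*+v,z+v)$, gives
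\begin{align*}
\int_0^\infty(\delta-d)^+\,\rd w
&=\int_0^\infty\big(G_t(y^*+d,z+d)-G_t(y^*,z)\big)^+\rd z\\
&\le d\,\sup_{v\in I_t}\int_0^\infty\big(G_t'(v,z)-\rho_t(v,z)\,n(z)\big)^+\rd z .
\end{align*}
By (\ref{Gprime}), $t$ times the last integrand is at most $C\Gamma(z)$. If $n(z)>0$, then by (\ref{asymp}) and (\ref{Gprime}) the integrand vanishes for all $v\in I_t$ once $t$ is large enough. Because $\nu$ is gapless, $n(z)>0$ for almost every $z$ with $\Gamma(z)>0$. Dominated convergence shows that the displayed quantity is $o(d/t)$. Negative marks are handled by reflection.

It follows that, for some $t_0$, the drift (\ref{drift}) is at most $-3d/(4t)$ whenever $t\ge t_0$ and both paths are in $I_t$. The same bound holds with the paths interchanged, and the drift is zero when they coincide. Let $T>s\ge t_0$. Run $t^{-3/4}|D_t|$ backward from $T$ to $s$, and stop it when either path is outside $I_t$. The result is a nonnegative local supermartingale, and hence a supermartingale. Let $E_s$ be the event that both paths lie in $I_t$ for all $t\ge s$. Then
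\[
s^{-3/4}\,\EE\big[|D_s|\,;E_s\big]\le T^{-3/4}\,\EE|D_T|\le2\,T^{-1/4}\sqrt{\psi''(x)} .
\]
Letting $T\to\infty$, we find that $D_s=0$ on $E_s$. By Proposition~\ref{p:sep} the paths then agree on $[0,s]$. The strong law of large numbers shows that the probability of $E_s$ tends to one as $s\to\infty$. Hence $\xi=\xi^*$, and under $\PP_x$ the path is a function of $N$.

To obtain a jointly measurable functional, take refining finite partitions that generate the Borel sets of path space. Let $\Phi_t(x,N)$ be the upper limit of the $\PP_x$-conditional means of $\xi_t$ given the cell containing $N$. By martingale convergence it equals $\xi_t$ almost surely under each $\PP_x$, $x\in A^\circ$, and hence under $\PP$. Finally, $N$ is a function of $\xi$, and so is $X$, since $\xi_t/t\to\psi'(X)$ and $\psi'$ is strictly increasing.
\end{proof}

Since $\cN_{0,t}$ is independent of $X$, $\xi_t$ and the later noise taken together, $\xi_t$ is in fact determined by $X$ and the increments of $N$ \emph{after} $t$.

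It remains to show that (\ref{cond}) is necessary. The idea is that the total mass and the atoms of a jump compensator are features of the filtration itself (cf.\ Skorokhod 1987). Two paths with the same noise must therefore share them.

\begin{proposition}\label{p:iff}
A regular noise type is separable if and only if its L\'evy measure has no atoms and has total mass zero or infinity. A compound Poisson noise type, with or without drift, is not separable.
\end{proposition}

\begin{proof}
Sufficiency is Proposition~\ref{p:sep}. For the rest, let $\{\cN_{s,t}\}$ be an arbitrary separation, and work under $\PP_0$. If $0<\nu(\RR)<\infty$, then the $\PP_x$-jump rate $\int\re^{xz}\nu(\rd z)$ is strictly convex in $x$, and so is not constant on $A$.

\emph{Compound Poisson noise.} Fix $0<s<t$, and let the real random variable $V$ generate $\cN_{s,t}$. Conditionally on $\xi_t$, the law of the path on $[s,t]$ has exactly one atom, namely the path without jumps. Indeed, given their number and sizes, the jumps occur at uniformly distributed times. Given $\xi_t$, the path and $V$ determine each other, and $V$ is independent of $\xi_t$. So the law of $V$ has exactly one atom $v_0$, and $\{V=v_0\}$ is the event that there is no jump in $(s,t]$. The $\PP_x$-probability of this event depends on $x$, which contradicts (iii).

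\emph{Regular noise: comparison of two paths.} Fix $T$, and let $\xi,\xi^*$ be conditionally independent and identically distributed given $\cN_{0,T}$. Then $\xi_T$, $\xi_T^*$ and the common noise are independent, and each path is independent of the final value of the other. Consider the augmented backward filtration
\[
\mathcal H_u=\sigma(\xi_T,\xi_T^*)\vee\cN_{T-u,T}.
\]
By (ii), it is the backward filtration of $\xi$ enlarged by the independent variable $\xi_T^*$. It is also that of $\xi^*$ enlarged by $\xi_T$. In particular, Proposition~\ref{p:back} gives the compensators of both jump processes in this filtration.

A L\'evy process has the martingale representation property, with respect to its Gaussian part and compensated jump measure, in its own filtration enlarged by independent initial variables. This property is preserved by a locally absolutely continuous change of measure (Jacod \& Shiryaev 2003, III.4.34 and III.5.24). By (\ref{L}), it follows that an $\mathcal H$-local martingale can jump only when $\xi$ does, and that its jump is a predictable function of $\Delta\xi$.

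Apply this to the compensated sums of $\arctan(\Delta\xi^*)\,1\{|\Delta\xi^*|>1/k\}$ for $k\ge1$, and then interchange the paths. We find that $\xi$ and $\xi^*$ have the same jump times, and that $\Delta\xi_t^*=S_t(\Delta\xi_t)$ and $\Delta\xi_t=S_t^*(\Delta\xi^*_t)$ for predictable maps $S,S^*$. Now compare compensators. Almost surely, for almost every $t<T$, the map $S_t$ carries $\kappa_t(\xi_t,\cdot)$ to $\kappa_t(\xi_t^*,\cdot)$ and has $S_t^*$ as an inverse almost everywhere. Consequently
\begin{equation}
\kappa_t(\xi_t,\cdot)\ \text{ and }\ \kappa_t(\xi_t^*,\cdot)\ \text{ have the same set of atom masses.} \label{atoms}
\end{equation}

\emph{Finite mass.} Suppose that $0<\nu(\RR)<\infty$. The number of jumps before $T$ is the same for two conditionally independent copies, so it is $\cN_{0,T}$-measurable. Its $\PP_x$-mean depends on $x$, which contradicts (iii).

\emph{Atoms.} Suppose that $\nu$ has atoms $z_1,z_2,\dots$, finite or infinite in number. Fix $J$. Choose a large $t$ at which (\ref{atoms}) holds almost surely for every rational horizon $T>t$, and let $\gamma_T$ be the law of $(\xi_t,\xi_t^*)$. Its marginals have density $f_t$. Since $\xi_T$ and $\xi_T^*$ are independent, stochastic continuity shows that
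\begin{equation}
\gamma_T\to f_t\otimes f_t\quad\text{weakly as }T\downarrow t. \label{weak}
\end{equation}
The atom masses may be dense, so we cannot pass to this limit directly in (\ref{atoms}). We first reduce to finitely many atoms.

Put $a_k(y)=\nu(\{z_k\})\,\rho_t(y,z_k)$. These functions are continuously differentiable on $I_t$. Where $a_k>0$, put $b_k=|a_k'|/a_k$. By (\ref{asymp}) there is a constant $c>0$, depending on $t$, with $a_1\ge c$ and $b_1\ge c$ on $I_t$. Call $k$ \emph{prominent at $y$} if $a_k(y)\ge c$ and $b_k(y)\ge c$. Only finitely many indices are prominent anywhere in $I_t$. Indeed, by Proposition~\ref{p:llt} the second inequality bounds $|z_k|$ from below, and the first bounds $e_J(z_k)\,\nu(\{z_k\})$ from below.

Consider a $\gamma_T$-typical point $(y,y^*)$ in the interior of $I_t\times I_t$. By (\ref{atoms}) there is an $i$ with $a_i(y)=a_1(y^*)$. Thus $y^*=\chi_i(y)$, where $\chi_i=a_1^{-1}\circ a_i$ is continuously differentiable near $y$. For each triple $(i,j,k)$, the zeros of $a_k-a_j\circ\chi_i$ at which the derivative does not vanish are isolated, and hence countable. Since $y$ has a density, it avoids all of them. With $r=|\chi_i'(y)|$ we therefore have, for all $j$ and $k$,
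\[
a_k(y)=a_j(y^*)>0\quad\Longrightarrow\quad b_k(y)=r\,b_j(y^*).
\]
Among the indices with $a_k(y)\ge c$, choose $k$ to maximise $b_k(y)$. The maximum is attained at a prominent index, since $1$ is prominent. By (\ref{atoms}) there is a $j$ with $a_j(y^*)=a_k(y)$, and
\[
r\,b_j(y^*)=b_k(y)\ge b_i(y)=r\,b_1(y^*)\ge rc .
\]
Here $r>0$, because $b_k(y)\ge c$. So $j$ is prominent at $y^*$.

Let $\Sigma$ be the set of $(y,y^*)\in I_t\times I_t$ such that $a_k(y)=a_j(y^*)$ for some $k$ prominent at $y$ and some $j$ prominent at $y^*$. It does not depend on $T$, and it is a finite union of closed sets. Its sections are countable, so it has Lebesgue measure zero. We have shown that the open set $(I_t\times I_t)^\circ\setminus\Sigma$ is $\gamma_T$-null for every rational $T>t$. But it has positive measure under $f_t\otimes f_t$, which contradicts (\ref{weak}).
\end{proof}

\section{Examples of noise separation}\label{sec:4}

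The results above settle the question for all seven noise types worked out by Brody \textit{et al}.\ (2013), whose parametrisations we follow. The first two examples recover the known constructions.

\medskip\noindent\textbf{Example 1: Brownian information.}
Here $q=1$, $\nu=0$ and $\ell_t(y)=-y/t$, so (\ref{decomp}) reduces to (\ref{JY}). Since $\rd(\xi_t/t)=\rd N_t/t$, the representation of Proposition~\ref{p:syn} is
\[
\xi_t=Xt-t\int_t^\infty s^{-1}\,\rd N_s .
\]

\medskip\noindent\textbf{Example 2: Gamma information.}
We have $f_t(y)\propto y^{mt-1}\re^{-y}$ and $\nu(\rd z)=mz^{-1}\re^{-z}\rd z$ on $(0,\infty)$. Hence $\kappa_t(y,\rd z)=m(1-z/y)^{mt-1}z^{-1}\rd z$ on $(0,y)$. In terms of the relative jump $v_t=\Delta\xi_t/\xi_t$, rule (\ref{rule}) reads
\[
\int_{\Delta N_t}^\infty\frac{\re^{-z}}z\,\rd z=\int_{v_t}^1\frac{(1-v)^{mt-1}}v\,\rd v .
\]
The noise is thus equivalent to the collection of relative jumps, as in \'Emery \& Yor (2004). For $X<1$,
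\[
\xi_t=\frac m{1-X}\,\lim_{T\to\infty}T\prod_{t<u\le T}(1-v_u).
\]

\medskip\noindent\textbf{Example 3: Variance gamma information.}
For the standard type with rate $m$,
\[
\nu(\rd z)=\frac m{|z|}\,\re^{-\sqrt{2m}\,|z|}\,\rd z,\qquad
f_t(y)\propto|y|^{mt-1/2}K_{mt-1/2}\big(\sqrt{2m}\,|y|\big),
\]
where $K$ is the modified Bessel function. The noise type is regular and gapless. It is therefore separable, and $\xi_t=\Phi_t(X,N)$ whenever $|X|<\sqrt{2m}$. It would not suffice to apply Example~2 to the positive and negative jumps separately. That procedure omits the totals of both kinds of jump, whereas $\xi_t$ supplies only their difference.

\medskip\noindent\textbf{Example 4: Inverse Gaussian information.}
With parameters $a$ and $b$, the L\'evy density is $a(2\pi z^3)^{-1/2}\re^{-b^2z/2}$ on $(0,\infty)$, and $f_t(y)\propto y^{-3/2}\exp(-a^2t^2/(2y)-b^2y/2)$. The noise type is regular and gapless. In the variable $r=(y-z)^{-1}-y^{-1}$, the measure $\kappa_t(y,\cdot)$ becomes
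\[
\frac a{\sqrt{2\pi}}\Big(r^{-1/2}+y^{-1}r^{-3/2}\Big)\re^{-a^2t^2r/2}\,\rd r\qquad(r>0).
\]
Let $\phi$ and $Q$ be the standard normal density and upper tail, and put $v=at(\xi_{t-}^{-1}-\xi_t^{-1})^{1/2}$. Then (\ref{rule}) takes the closed form
\[
\nu\big((\Delta N_t,\infty)\big)=\frac2t\,Q(v)+\frac{2a^2t}{\xi_t}\Big(\frac{\phi(v)}v-Q(v)\Big).
\]
The sum of these jumps is an inverse Gaussian process with parameters $a$ and $b$, independent of the message. For $X<b^2/2$ it determines the information process jointly with $X$.

\medskip\noindent\textbf{Example 5: Normal inverse Gaussian information.}
With parameters $a$, $b$ and $m$, the L\'evy density is $am\,\re^{bz}K_1(a|z|)/(\pi|z|)$. It is positive everywhere and of order $z^{-2}$ at the origin. The noise type is thus regular and gapless, and Proposition~\ref{p:syn} applies when $|b+X|<a$. The same reasoning covers the Meixner process and the CGMY processes with index in $(0,2)$, for messages in $A^\circ$.

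\medskip\noindent\textbf{Example 6: Poisson and negative binomial information.}
Both noise types are compound Poisson, so neither is separable. Adding a Brownian component makes the densities smooth, but by Proposition~\ref{p:iff} it does not help. Nor does adding an inverse Gaussian component, since the atoms remain. By contrast, a compound Poisson type whose jump distribution has no atoms becomes separable when an independent inverse Gaussian component is added, however small.

\medskip
We close by noting what has been left open. Pure-jump noise types of infinite activity that fail Definition~\ref{def:reg} are not classified here. The gapless condition was used to control the crossing of two paths, and we do not know whether Proposition~\ref{p:syn} holds for every regular separable type. Finally, repeated extraction produces infinitely many independent variables from the observations on $[0,t]$. In the Brownian case these determine the observations (Jeulin \& Yor 1990), and it would be interesting to know for which other noise types they do so.

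\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Basu, D. 1955 On statistics independent of a complete sufficient statistic. \textit{Sankhy\=a} \textbf{15}, 377--380.
\item Brody, D. C., Hughston, L. P. \& Yang, X. 2013 Signal processing with L\'evy information. \textit{Proc. R. Soc.} A \textbf{469}, 20120433.
\item Chaumont, L. \& Uribe Bravo, G. 2011 Markovian bridges: weak continuity and pathwise constructions. \textit{Ann. Probab.} \textbf{39}, 609--647.
\item El Karoui, N. \& Lepeltier, J.-P. 1977 Repr\'esentation des processus ponctuels multivari\'es \`a l'aide d'un processus de Poisson. \textit{Z. Wahrsch. verw. Geb.} \textbf{39}, 111--133.
\item \'Emery, M. \& Yor, M. 2004 A parallel between Brownian bridges and gamma bridges. \textit{Publ. RIMS Kyoto} \textbf{40}, 669--688.
\item Hartman, P. \& Wintner, A. 1942 On the infinitesimal generators of integral convolutions. \textit{Amer. J. Math.} \textbf{64}, 273--298.
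\item Hoyle, E., Hughston, L. P. \& Macrina, A. 2011 L\'evy random bridges and the modelling of financial information. \textit{Stoch. Process. Appl.} \textbf{121}, 856--884.
\item Ikeda, N. \& Watanabe, S. 1989 \textit{Stochastic Differential Equations and Diffusion Processes}, 2nd edn. North-Holland.
\item Jacod, J. \& Protter, P. 1988 Time reversal on L\'evy processes. \textit{Ann. Probab.} \textbf{16}, 620--641.
\item Jacod, J. \& Shiryaev, A. N. 2003 \textit{Limit Theorems for Stochastic Processes}, 2nd edn. Springer.
\item Jeulin, T. \& Yor, M. 1990 Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires. In \textit{S\'eminaire de Probabilit\'es XXIV}, 227--265. Springer.
\item Last, G. \& Penrose, M. 2017 \textit{Lectures on the Poisson Process}. Cambridge University Press.
\item Mansuy, R. \& Yor, M. 2005 Harnesses, L\'evy bridges and Monsieur Jourdain. \textit{Stoch. Process. Appl.} \textbf{115}, 329--338.
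\item Sato, K. 1999 \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Skorokhod, A. V. 1987 Random processes in infinite-dimensional spaces. In \textit{Proc. Int. Congress of Mathematicians (Berkeley, 1986)}. American Mathematical Society.
\item Tsirelson, B. 1975 An example of a stochastic differential equation having no strong solution. \textit{Theory Probab. Appl.} \textbf{20}, 416--418.
\item Yamada, T. \& Watanabe, S. 1971 On the uniqueness of solutions of stochastic differential equations. \textit{J. Math. Kyoto Univ.} \textbf{11}, 155--167.
\end{list}}

\end{document}
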